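# A short proof of consistency for PMEP estimates of the number of sinusoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kharin's consistency theorem states that two model order selection algorithms with data-dependent penalties recover the number of superimposed sinusoids when the frequencies are estimated by maximum likelihood. We give a short, self-contained proof. It covers known and unknown noise levels, as either the signal-to-noise ratio or the number of samples grows. The maximized likelihood is expressed through a seminorm of the data, so the triangle inequality separates the signal from the noise. Neither the convergence of the frequency estimates nor the distribution of the likelihood increments is needed.

**Index Terms.** Model order selection, sinusoids in noise, consistency, maximum likelihood, penalty term.

## I. Introduction

This paper concerns the consistency of model order selection (MOS) for sinusoids in white Gaussian noise. Kharin [1] developed the parametric minimum error probability (PMEP) approach to this problem, using penalties that go back to his work with Trifonov (see [2] and [1, Sec. III]). The approach rests on [1, Theorem 5]. That theorem says that the PMEP-IR and PMEP-I algorithms, with maximum likelihood (ML) frequency estimates, are consistent as the signal-to-noise ratio (SNR) or the number of samples tends to infinity.

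For classical penalties, large-sample consistency was studied in [3] and [4], and the role of the periodogram maximum in [5]. The analysis in [4] first locates the parameter estimates of underfitted and overfitted models. High-SNR consistency for linear models was studied in [6] and [7].

The proof in [1] also starts from the convergence of the frequency estimates, which it takes as given. It controls the superfluous components through a Gram–Schmidt representation [1, Theorems 11–13], an independence statement for Gaussian fields [1, Theorem 2], and a Gumbel approximation to their maxima [1, Eq. (23), Theorem 3].

Our proof needs none of these. The PMEP algorithms depend only on ratios of log-likelihood gains, and the limits of these ratios follow from the triangle inequality and two short lemmas. Working with likelihood maxima rather than maximizers is a familiar idea in order estimation; see, for example, [8, Lemma B.1]. The last step, passing to the limit in rescaled decision inequalities, is as in [1].

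One point in the statement needs care. We compute the constants in the tuning conditions from the noiseless ML fit. They agree with those of [1] under the orthogonality assumed there, exactly or in the limit. For nonorthogonal signals of fixed length, an example shows that the constants of [1] cannot be used.

Sections II and III describe the model and the algorithms. Section IV contains the proof and the comparison of constants. The Appendix adds the case of overlapping frequency intervals.

## II. Problem Formulation

We write $N$ and $K\ge2$ for the sample size $N_s$ and the largest order $\mathcal N$ of [1]. The observed vector is $x=s+\sigma n\in\mathbb R^N$, where $n$ is standard Gaussian and

$$
s(t)=\sum_{i=1}^{\nu_0}a_{0i}f_i(t)\cos\big(\omega_{0i}t-\varphi_{0i}+\Psi_i(t)\big),\qquad t=1,\dots,N .
$$

The envelopes $f_i,\Psi_i$ and the open intervals $\Omega_i$, $i\le K$, are known. The order $\nu_0\in\{1,\dots,K\}$, the amplitudes $a_{0i}\neq0$, the phases, and the frequencies $\omega_{0i}\in\Omega_i$ are unknown.

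For $\boldsymbol\omega\in\Omega_1\times\dots\times\Omega_K$, let $P_{\nu,\boldsymbol\omega}$ be the orthogonal projection onto the span of

$$
f_i(t)\cos(\omega_it+\Psi_i(t)),\quad f_i(t)\sin(\omega_it+\Psi_i(t)),\qquad i\le\nu. \tag{1}
$$

The union $M_\nu$ of these spans is the set of signals of order $\nu$. Thus $\{0\}=M_0\subset\dots\subset M_K$ and $s\in M_{\nu_0}$. Put

$$
G_\nu(v)=\sup_{\boldsymbol\omega}\|P_{\nu,\boldsymbol\omega}v\|,\qquad D_\nu(v)=\operatorname{dist}(v,M_\nu),
$$

so that $G_\nu(v)^2+D_\nu(v)^2=\|v\|^2$.

Let $L_\nu$ be the supremum of the log-likelihood of order $\nu$ over all unknown parameters. Then

$$
y_\nu:=L_\nu-L_0=\begin{cases}G_\nu(x)^2/(2\sigma^2),&\sigma\text{ known},\\[2pt] N\ln\big(\|x\|/D_\nu(x)\big),&\sigma\text{ unknown}.\end{cases} \tag{2}
$$

In the second case we assume that $y_K$ is almost surely finite, since otherwise the algorithms are undefined.

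We consider two limits.

*High SNR.* Here $N$ is fixed and the SNRs of all components grow in fixed proportion. Scaling $x$ and $\sigma$ together does not change (2), so we fix $s$ and $n$ and let $\sigma\to0$. No orthogonality is assumed.

*Large samples.* Here $\sigma$, the amplitudes and the phases are fixed, and $N\to\infty$. Following [1, Sec. IV-A], we assume asymptotic orthogonality. Precisely, the Gram matrix $\mathbf C(\boldsymbol\omega)$ of the $2K$ vectors (1) satisfies

$$
\mathbf C(\boldsymbol\omega)/N\to\operatorname{diag}(\lambda_1,\lambda_1,\dots,\lambda_K,\lambda_K)\quad\text{uniformly in }\boldsymbol\omega,\qquad\lambda_i>0. \tag{3}
$$

For unmodulated sinusoids, the Appendix replaces (3) by the sole requirement that the true frequencies be distinct.

## III. Algorithms and Tuning Conditions

The PMEP-IR and PMEP-I algorithms minimize, over $1\le\nu\le K$, the decision functions

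$$
R_{IR}(\nu)=-y_\nu+\kappa_{IR}\,\nu\max_{1\le i\le K}(y_i-y_{i-1}),\qquad R_I(\nu)=-y_\nu^{\kappa_I}/\nu, \tag{4}
$$

where $\kappa_{IR},\kappa_I>0$. An algorithm is *consistent* if $\nu_0$ is its unique minimizer with probability tending to one.

Let $q_\nu=G_\nu(s)^2/\|s\|^2$ be the fraction of the signal energy captured by the noiseless fit of order $\nu$. For large samples, $q_\nu$ denotes the limit of this fraction, which Lemma 1 computes. The sequence $q$ is nondecreasing, with $q_0=0$ and $q_\nu=1$ for $\nu\ge\nu_0$. Put

$$
d_i=q_i-q_{i-1},\qquad \rho=\min_{i\le\nu_0}d_i\Big/\max_{i}d_i .
$$

We assume that the true order is identifiable, that is, $d_{\nu_0}>0$. This also follows from (B) below.

After rearrangement, conditions (33), (34) and (37) of [1] read

$$
\kappa_{IR}(\nu_0-\nu)\max_i(q_i-q_{i-1})<1-q_\nu,\qquad q_\nu^{\kappa_I}<\nu/\nu_0\qquad(1\le\nu<\nu_0), \tag{A}
$$

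$$
\kappa_{IR}<\rho,\qquad\kappa_I\ge1/\rho, \tag{B}
$$

$$
\kappa_{IR}<1/(K-1),\qquad\kappa_I>0. \tag{C}
$$

Each algorithm uses only the inequalities for its own parameter.

## IV. Consistency Analysis

### A. Properties of the maximized likelihood

As a supremum of seminorms, $G_\nu$ is a seminorm. Hence

$$
|G_\nu(x)-G_\nu(s)|\le\sigma G_K(n)\le\sigma\|n\|. \tag{5}
$$

At high SNR the right-hand side tends to zero. For large samples we use a crude moment bound of the kind found in Walker [9].

**Lemma 1.** *Under (3), $G_K(n)^2/N\to0$ in probability, and $G_\nu(s)^2/N\to\sum_{i\le\nu}\lambda_ia_{0i}^2$ for $\nu\le\nu_0$.*

*Proof.* Put $T_i(v,\omega)=\sum_tv(t)f_i(t)e^{\mathrm j(\omega t+\Psi_i(t))}$, where $\mathrm j^2=-1$. By (3), the eigenvalues of $\mathbf C(\boldsymbol\omega)$ are at least $cN$ for some $c>0$ and all large $N$. Therefore

$$
G_\nu(v)^2\le\frac1{cN}\sum_{i\le\nu}\sup_{\omega\in\Omega_i}|T_i(v,\omega)|^2. \tag{6}
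$$

The square of $T(\omega)=T_i(n,\omega)$ is a trigonometric polynomial with fewer than $2N$ terms. The Cauchy–Schwarz inequality, Parseval's identity and the Gaussian fourth moment give

$$
\mathrm E\sup_\omega|T|^4\le\frac{2N}{2\pi}\int_0^{2\pi}\mathrm E|T|^4\,\mathrm d\omega\le6N\Big(\sum_tf_i(t)^2\Big)^2=O(N^3).
$$

The last step uses $\sum_tf_i(t)^2\le\operatorname{tr}\mathbf C=O(N)$. By (6), $\mathrm E\,G_K(n)^2=O(\sqrt N)$, which proves the first claim.

Next, write $s=s'+s''$, where $s'$ is the sum of the first $\nu$ components. Since $G_\nu(s')=\|s'\|$,

$$
\big|G_\nu(s)-\|s'\|\big|\le G_\nu(s''). \tag{7}
$$

For $i\le\nu$, $T_i(s'',\omega)$ is a fixed linear combination of off-diagonal entries of $\mathbf C$, so it is uniformly $o(N)$. Thus $G_\nu(s'')=o(\sqrt N)$ by (6). Finally, $\|s'\|^2/N\to\sum_{i\le\nu}\lambda_ia_{0i}^2$ by (3). ∎

From (5) and Lemma 1 we obtain, in both limits,

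$$
G_\nu(x)^2/\|s\|^2\to q_\nu\quad\text{in probability},\qquad 0\le\nu\le K. \tag{8}
$$

When $\sigma$ is unknown and tends to zero, we must also exclude an abnormally small residual in an overfitted model. We use the standard tangent cone argument from algebraic geometry.

**Lemma 2.** *Fix $N$, and suppose that $D_K(x)>0$ almost surely. Then $\liminf_{\sigma\to0}D_K(s+\sigma n)/\sigma>0$ almost surely.*

*Proof.* The $N$ coordinates of a vector in $M_K$ are rational functions of $3K$ variables: the $2K$ coefficients of the vectors (1) and the numbers $\tan(\omega_i/2)$. These functions are algebraically dependent. For $N>3K$ this is automatic. For smaller $N$, use the Jacobian criterion: $N$ algebraically independent real rational functions have a Jacobian of generic rank $N$ [10, Ch. VIII, §5]. Independence would thus give $M_K$ an interior point, contradicting $D_K(x)>0$ almost surely.

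Hence a nonzero polynomial $F$ vanishes on $M_K$. Let $F_k$, of degree $k$, be the lowest nonzero homogeneous part of $v\mapsto F(s+v)$. If the lower limit in the lemma is zero, there are $\sigma_m\to0$ and $n_m\to n$ with $s+\sigma_mn_m\in M_K$. Then

$$
F_k(n)=\lim_m\sigma_m^{-k}F(s+\sigma_mn_m)=0,
$$

which has probability zero. ∎

### B. Consistency

**Theorem 1** (cf. [1, Theorem 5]). *Under (A), (B) and (C), both algorithms (4) are consistent at high SNR and for large samples, whether or not $\sigma$ is known. More precisely:*

1. *If $\sigma$ is known, (A) suffices in both limits.*
2. *If $\sigma$ is unknown, (C) suffices at high SNR.*
3. *If $\sigma$ is unknown and $N\to\infty$, (A) suffices for PMEP-I, and (B) with (C) suffices for PMEP-IR.*

*Proof.* In each case we show that a positive multiple of $y$ converges in probability to a nondecreasing sequence $p$ with $p_0=0$ and $p_\nu=1$ for $\nu\ge\nu_0$. The decision functions are continuous and positively homogeneous in $y$. It is therefore enough that $\nu_0$ be their unique minimizer at $y=p$. There, both functions strictly increase for $\nu\ge\nu_0$. The remaining inequalities $R(\nu_0)<R(\nu)$, $\nu<\nu_0$, say exactly that *$p$ satisfies (A) in place of $q$*.

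*Case 1.* By (2) and (8), $2\sigma^2y/\|s\|^2\to q$. So $p=q$, and (A) is the hypothesis.

*Case 2.* For $\nu<\nu_0$ we have $D_\nu(x)\to D_\nu(s)>0$, so $y_\nu$ stays bounded. For $\nu\ge\nu_0$ we have $D_K(x)\le D_\nu(x)\le\sigma\|n\|$, so Lemma 2 gives $y_\nu=N\ln(1/\sigma)+O(1)$ almost surely. Hence $p_\nu=0$ for $\nu<\nu_0$. For this $p$, condition (A) becomes $\kappa_{IR}(\nu_0-\nu)<1$ and $0<\nu/\nu_0$. Both hold under (C).

*Case 3.* Let $S=\lim\|s\|^2/N>0$. Since $\|n\|^2/N\to1$ and $\langle s,n\rangle$ has variance $O(N)$, we have $\|x\|^2/N\to S+\sigma^2$ in probability. Put $h=S/(S+\sigma^2)\in(0,1)$. By (2) and (8), $2y_\nu/N\to-\ln(1-hq_\nu)$. Thus

$$
p_\nu=\Phi(q_\nu),\qquad\Phi(u)=\frac{\ln(1-hu)}{\ln(1-h)} .
$$

The function $\Phi$ is increasing and convex, with $\Phi(0)=0$ and $\Phi(1)=1$. So $p_\nu\le q_\nu$, and the PMEP-I inequality in (A) passes from $q$ to $p$.

For PMEP-IR, put $\delta_i=p_i-p_{i-1}$, let $\delta_m$ be the largest increment, and fix $1\le\nu<\nu_0$.

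- If $m>\nu$, then (C) gives $1-p_\nu\ge\delta_m>\kappa_{IR}(\nu_0-\nu)\delta_m$.
- If $m\le\nu$, convexity gives $\delta_i/d_i\ge\delta_m/d_m$ for $\nu<i\le\nu_0$. By (B), $\delta_i\ge\rho\delta_m>\kappa_{IR}\delta_m$. Summing over these $i$ gives $1-p_\nu>\kappa_{IR}(\nu_0-\nu)\delta_m$.

So $p$ satisfies the PMEP-IR inequality in (A). ∎

### C. The constants in the tuning conditions

Up to a common factor, the constants $d_{ni}^2$ of [1] are the increments of $\|P_{\nu,\boldsymbol\omega_0}s\|^2$, computed at the true frequencies. Inequality (7) also holds with $\|P_{\nu,\boldsymbol\omega_0}s\|$ in place of $G_\nu(s)$. This identifies the constants in both settings of [1].

- Under exact orthogonality [1, Eq. (22)], $G_\nu(s'')=0$, so the two sets of constants coincide.
- Under asymptotic orthogonality (3), they have the same limits, proportional to $\lambda_ia_{0i}^2$. The inequalities in (A) are strict. Hence the conditions on these limits also give high-SNR consistency for every sufficiently large fixed $N$.

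At a given $N$ and without exact orthogonality, the true-frequency constants do not suffice. Take $K=\nu_0=2$, known $\sigma$, $N$ divisible by $6$, and

$$
s(t)=\cos(\pi t/3)+\cos(2\pi t/3).
$$

The two true-frequency constants are equal, so with them (A)–(C) allow every $\kappa_{IR}<1$. However, the derivative of $\sum_t(s(t)-\cos\omega t)^2$ at $\omega=\pi/3$ is

$$
2\sum_tt\sin(\pi t/3)\cos(2\pi t/3)=\sqrt3\,N/2\ne0 .
$$

A small frequency shift therefore improves the one-component fit, so $q_1>1/2$. For $(1-q_1)/q_1<\kappa_{IR}<1$, it follows from (8) that PMEP-IR selects $\nu=1$ with probability tending to one as $\sigma\to0$.

## V. Conclusions

The consistency of PMEP-IR and PMEP-I with ML frequency estimates reduces to one set of inequalities for the limit of the normalized likelihood gains. With a known noise level, this limit is the noiseless sequence $q$. With an unknown noise level, it is a single step at high SNR and a convex transform of $q$ for large samples.

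## Appendix: Overlapping Frequency Intervals

Condition (3) fails for unmodulated sinusoids when the intervals $\Omega_i$ overlap, because fitted frequencies may then merge. The following supplement covers that case.

**Proposition 1.** *Let $f_i=1$ and $\Psi_i=0$, let $\Omega_i\subset(0,\pi)$ be arbitrary fixed open intervals, and let the true frequencies be fixed and distinct. Then Theorem 1 holds without (3). Moreover, in the large-sample limit, if (A)–(C) hold with increments proportional to $a_{0i}^2$, then they hold for $q$.*

*Proof.* Condition (3) entered the proof of Theorem 1 only through Lemma 1, so we replace that lemma.

*Noise.* Fix $B$ and cut $n$ into blocks $n_b\in\mathbb R^B$ and a shorter remainder $r$. All complete blocks of a given $u\in M_K$ lie in one subspace of $\mathbb R^B$ of dimension at most $2K$. Projecting the $n_b$ onto this subspace and applying the Cauchy–Schwarz inequality to $\langle n,u\rangle$ gives

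$$
G_K(n)^2\le2K\,\lambda_{\max}\Big(\sum_bn_bn_b^T\Big)+\|r\|^2 .
$$

By the law of large numbers, the right-hand side divided by $N$ tends to $2K/B$ in probability. Since $B$ is arbitrary, $G_K(n)^2/N\to0$ in probability.

*Signal.* Put $w_k=a_{0k}^2/2$. For $\boldsymbol\theta\in\overline\Omega_1\times\dots\times\overline\Omega_\nu$, let $J(\boldsymbol\theta)$ be the set of $k\le\nu_0$ such that $\omega_{0k}$ is an entry of $\boldsymbol\theta$. We claim that

$$
G_\nu(s)^2/N\to Q_\nu:=\max_{\boldsymbol\theta}\sum_{k\in J(\boldsymbol\theta)}w_k .
$$

Let $s_J$ denote the sum of the true components indexed by $J$. Summing geometric series gives $\|s_J\|^2/N\to\sum_{k\in J}w_k$ for every $J$. Since $s_{J(\boldsymbol\theta)}$ lies in the closure of $M_\nu$, we have $D_\nu(s)\le\|s-s_{J(\boldsymbol\theta)}\|$. This gives the lower bound.

For the upper bound, choose unit vectors $u\in M_\nu$ with $\langle s,u\rangle\ge G_\nu(s)-1$. From any subsequence, extract one along which their frequency vectors $\boldsymbol\omega$ converge to some $\boldsymbol\theta$. Prony's annihilating polynomial

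$$
g(z)=\prod_{i\le\nu}(1-2z\cos\omega_i+z^2)=\sum_lg_lz^l
$$

satisfies $\sum_lg_lu(t+l)=0$ for $1\le t\le N-2\nu$. Multiply by $e^{-\mathrm j\omega_{0k}t}$ and sum over $t$. Completing the shifted sums adds a bounded number of bounded terms, so

$$
g(e^{\mathrm j\omega_{0k}})\sum_{t=1}^Nu(t)e^{-\mathrm j\omega_{0k}t}=O(1).
$$

For $k\notin J(\boldsymbol\theta)$, the modulus $\prod_i2|\cos\omega_{0k}-\cos\omega_i|$ of the first factor has a positive limit. Hence $\langle s,u\rangle\le\|s_{J(\boldsymbol\theta)}\|+O(1)$. This proves the claim.

*Constants.* For $1\le\nu\le\nu_0$ we have

$$
\min_kw_k\le Q_\nu-Q_{\nu-1}\le\max_kw_k. \tag{9}
$$

The upper bound holds because deleting $\theta_\nu$ removes at most one element of $J(\boldsymbol\theta)$.

For the lower bound, append $\theta_\nu=\omega_{0\nu}$ to a maximizer of order $\nu-1$. If the frequency just assigned equals another entry $\theta_i$, move that entry to $\omega_{0i}$, and repeat. No element of $J$ is lost. No entry moves twice, because the true frequencies are distinct. The process therefore ends by adding an element to $J$.

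By (9), $\rho\ge\min_k w_k/\max_k w_k$, so (B) passes to $q$. Condition (C) does not involve $q$.

It remains to check (A) for $\nu_0\ge2$. The assumed conditions force $\kappa_I>1$: otherwise (B) gives $\kappa_I=1$ and equal $w_k$, which violates (A). Now

$$
1-q_\nu\ge\rho(\nu_0-\nu)\max_id_i,\qquad q_\nu\le\nu\max_id_i .
$$

The first inequality and (B) give the PMEP-IR part of (A). The two together, with (B) and Bernoulli's inequality, give

$$
q_\nu^{-\kappa_I}\ge\Big(1+\rho\,\frac{\nu_0-\nu}{\nu}\Big)^{\kappa_I}>1+\kappa_I\rho\,\frac{\nu_0-\nu}{\nu}\ge\frac{\nu_0}{\nu},
$$

which is the PMEP-I part. ∎
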